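# Noisy Regularization Method for Stochastic Programs with Linear Complementarity Constraints: Local Minimizers for Generic, Convex or Analytic Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study here-and-now stochastic programs with linear complementarity constraints, finitely many scenarios, bounded polyhedral upper-level constraints and a $C^2$ objective. The regularization of Lin and Fukushima is run in a single loop. Each step uses the gradient of one sampled scenario and Gaussian noise whose temperature is the cube root of the regularization parameter. For almost every linear perturbation of the objective, the iterates converge to a strict local minimizer, at a polynomial rate whose exponent is independent of the dimension. For a convex or analytic objective no perturbation is needed: under a slower, dimension-dependent schedule, all accumulation points are local minimizers. Both conclusions hold almost surely unless the regularized objective values tend to infinity, and with probability close to one from a feasible start with small initial parameters. The constraints may be arbitrarily degenerate, and no multipliers are assumed bounded. We also show that the dimension-independent result fails if the cube root is replaced by any other positive power.

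**Key Words.** stochastic mathematical program with equilibrium constraints, regularization, stochastic gradient Langevin dynamics, local minimizer, Poincaré inequality.

**AMS Subject classification.** 90C15, 90C30, 90C33, 60J60

## 1 Introduction

Mathematical programs with equilibrium constraints (MPECs) describe decisions that must anticipate an equilibrium [18]. When the data are random and both levels must act before the outcome is known, one arrives at the here-and-now model [16, 17]

$$\begin{array}{ll}\text{minimize}& f(x,y)+\sum_{\ell=1}^L p_\ell d^Tz_\ell\\ \text{subject to}& g(x,y)\le0,\quad h(x,y)=0,\\ & 0\le y\ \perp\ N_\ell x+M_\ell y+q_\ell+z_\ell\ge0,\\ & z_\ell\ge0,\qquad \ell=1,\dots,L.\end{array}\tag{1.1}$$

Here $x\in\Re^n$, $y\in\Re^m$, the $p_\ell>0$ are the scenario probabilities, and $d>0$ prices the recourse variables $z_\ell$. Throughout the paper we assume that $f$ is $C^2$, that $g$ and $h$ are affine, that $X:=\{(x,y)\mid g\le0,\ h=0,\ y\ge0\}$ is bounded, and that (1.1) is feasible. Ordinary programs with linear complementarity constraints are included: take $L=1$ and put $N_1x+M_1y+q_1\ge0$ among the upper-level constraints.

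Lin and Fukushima [17] smooth (1.1) by regularizing the dual of the recourse problem. They prove that limits of stationary points are feasible if the regularized recourse values stay bounded. Under a constraint qualification for $X$, the limits are strongly (S-) stationary if certain dual variables also stay bounded. This last hypothesis cannot be checked in advance, and it necessarily fails at minimizers that are not S-stationary.

The same difficulty runs through the literature on smooth methods for MPECs. The usual results that exclude descent directions at the limit need linear independence of the active constraints, together with second-order information or nonvanishing multipliers [1, 14, 15, 23]. Methods that dispense with linear independence handle the combinatorics explicitly. They solve linear programs with complementarity constraints [20], sample branches [13], or, for bound constraints, exchange variables [4]. Their guarantee is B-stationarity, that is, the absence of a feasible direction of first-order descent.

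In this paper we show that smoothing and noise together give *local minimality*, without linear independence, Hessians or branching. We take one stochastic gradient step for each value $\epsilon_k=k^{-3\gamma}$ of the regularization parameter, and add Gaussian noise of temperature $T_k=\epsilon_k^{1/3}$. The following statements hold almost surely unless the regularized objective values tend to infinity. They hold with probability close to one if the method starts from a feasible point at a large index.

- For almost every linear perturbation of $f$ and any $\gamma\le1/24$, the iterates converge to a strict local minimizer. The constraints are not perturbed.
- For every convex or real analytic $f$ and any $\gamma\le1/(24+48(n+m))$, all accumulation points are local minimizers.

The cube root is forced in the first statement. If $T_k=\epsilon_k^\beta$ with $\beta>1/3$, the iterates can be trapped by strict local minimizers of the regularized problems whose limit is not even B-stationary. Second-order information would not remove such traps. If $0<\beta<1/3$, then in high dimension the iterates can miss a thin descending branch forever. We have not optimized the number $1/24$. Our constants depend on the problem, and we make no claim of polynomial running time.

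The iteration is a form of stochastic gradient Langevin dynamics. With logarithmic cooling, such dynamics find global minimizers of a fixed smooth function [9, 12]. Our cooling is polynomial, and our objective becomes singular in the limit. The saddle avoidance theorems of [3, 6, 21] concern a fixed smooth or Clarke regular objective and do not apply here. We borrow several techniques: the use of vector fields and Lyapunov conditions to prove functional inequalities [2, 19, 24], the path argument of [12], and the change of measure between a chain and a diffusion [5, 22]. The new ingredient is a Poincaré inequality for the singular penalty that holds for arbitrarily degenerate constraints and has a dimension-independent exponent.

We use the following notation. The $i$th element of a vector $v$ is $v[i]$, and $v_\pm:=\max(\pm v,0)$. We write $w=(x,y)$, $D=n+m$ and $F_\ell(w)=N_\ell x+M_\ell y+q_\ell$. We fix a closed ball $\mathbb B$, centered at the origin, whose interior contains $X$, and we let $\Pi$ be the projection onto $\mathbb B$. The letters $c,C$ denote positive constants that may change from line to line but do not depend on $\epsilon$ or $k$.

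## 2 Preliminaries and Noisy Regularization Method

As observed in [16], the recourse variables can be eliminated. Let

$$\theta(w):=f(w)+\sum_\ell p_\ell d^TF_\ell(w)_-,\qquad \mathcal F:=\{w\in X\mid y[i]F_\ell(w)[i]\le0\ \ \forall i,\ell\}.$$

A point $w$ extends to a feasible point of (1.1) if and only if $w\in\mathcal F$, and the least recourse is then $z_\ell=F_\ell(w)_-$. Hence a local minimizer of $\theta$ on $\mathcal F$ yields a local minimizer of (1.1), and in particular a B-stationary point.

Write $X=\{w\mid G_j(w)\le0\ \forall j\}$, where the $G_j$ are the components of $g,h,-h,-y$. Let $\mathcal H$ be the family of all the affine functions $G_j$ and $F_\ell[i]$. A *cell* is a maximal set on which every $\phi\in\mathcal H$ has a constant sign ($+$, $0$ or $-$). The compact set $\mathcal F$ is a union of cells. On the closure of a cell $S$, the function $\theta$ equals $f$ plus an affine function. We denote this sum, regarded as a function on the affine hull of $S$, by $\theta_S$.

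**Definition 2.1** The objective is *in general position* if, for every cell $S\subset\mathcal F$, all critical points of $\theta_S$ in the closure of $S$ lie in $S$ and have a nonsingular Hessian. A point $\bar w\in\mathcal F$ is *critical* if it is critical for $\theta_S$, where $S$ is its own cell. (A cell consisting of one point counts as a critical point with nonsingular Hessian.)

This is the local condition defining a stratified Morse function [10].

**Definition 2.2** A *valley* is a nonempty compact connected set $Z\subset\mathcal F$ on which $\theta$ has a constant value $\theta(Z)$, such that $\theta>\theta(Z)$ at all other feasible points near $Z$.

Every point of a valley is a local minimizer.

We will use local coordinates at a point $\bar w\in\mathcal F$. Let $E$ be the subspace parallel to the cell of $\bar w$, and write $w=\bar w+s+u$ with $s\in E$ and $u\in E^\perp$. The members of $\mathcal H$ that vanish at $\bar w$ are linear forms in $u$. So, near $\bar w$, we have $\mathcal F=\bar w+E+\mathcal C$ for a closed cone $\mathcal C\subset E^\perp$. If $\bar w$ is critical, then

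$$\theta(w)=\theta(\bar w)+\theta_1(u)+f_2(s+u),\tag{2.1}$$

where $\theta_1$ is piecewise linear and positively homogeneous, and $f_2(v)=f(\bar w+v)-f(\bar w)-\nabla f(\bar w)^Tv$. We let $H:E\to E$ be the Hessian of $f_2|_E$ at $0$.

**Lemma 2.1**

(i) *For almost every $v\in\Re^D$, replacing $f$ by $f+v^Tw$ puts the objective in general position.*

(ii) *Let the objective be in general position and let $\bar w$ be critical. For each unit vector $a\in\mathcal C$ there is a vector $e_a$, parallel to the cell containing $\bar w+ta$ for small $t>0$, along which $\theta_1$ has slope $1$ near $a$. Moreover, one of the following holds: $H$ has a negative eigenvalue; $\theta_1(a)<0$ for some $a\in\mathcal C$; or $\theta(w)\ge\theta(\bar w)+c\|w-\bar w\|^2$ on $\mathcal F$ near $\bar w$. There are finitely many local minimizers, and they are exactly the valleys.*

(iii) *If $f$ is convex or real analytic, there are finitely many valleys, and every connected component of every sublevel set of $\theta|_{\mathcal F}$ contains one.*

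*Proof:* (i) The map $\nabla\theta_S$ is $C^1$ between spaces of equal dimension. Its critical values form a null set by Sard's theorem, and so does the image of the relative boundary of $S$. It suffices that, for each cell of positive dimension, the component of $-v$ parallel to the cell avoids these sets.

(ii) The cell $S_a$ of $\bar w+ta$ has $\bar w$ on its relative boundary. So $\bar w$ is not critical for $\theta_{S_a}$, and this gives $e_a$. Suppose that the first two alternatives fail. Then $H$ is positive definite. Also $\theta_1(a)>0$ for all unit $a\in\mathcal C$, since otherwise a small move along $-e_a$ would make $\theta_1$ negative. The third alternative now follows from (2.1). Every local minimizer is critical and must satisfy the third alternative. Finally, the critical points in the closure of each cell form a compact discrete set.

(iii) In both cases each sublevel set has finitely many components, and there are finitely many locally minimal values. For convex $f$, this holds because $\mathcal F$ is a finite union of polyhedra. For analytic $f$, the sublevel sets and the set of locally minimal values are globally subanalytic, so they have finitely many components [7]. The latter set is countable, hence finite. A valley is a component of a sublevel set at a locally minimal value, so there are finitely many valleys. Given a component of a sublevel set, any component of the set on which $\theta$ attains its minimum over it is a valley. ∎

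We turn to the regularization. For $y\ge0$, Lin and Fukushima [17] define

$$Q_\ell^\epsilon(w):=\max\Big\{-(u+ty)^TF_\ell(w)-\tfrac\epsilon2(t^2+\|u\|^2)\ \Big|\ u+ty\le d,\ u\ge0,\ t\le0\Big\}.$$

Maximizing over $u$ and putting $\sigma=-\epsilon t$, we obtain $Q_\ell^\epsilon(w)=\epsilon^{-1}R_\epsilon(y,F_\ell(w))$, where

$$R_\epsilon(y,F):=\tfrac12\|F_-\|^2+\max_{\sigma\ge0}\Big\{\sigma y^TF-\tfrac12\sigma^2-\tfrac12\|(F+\epsilon d+\sigma y)_-\|^2\Big\}.\tag{2.2}$$

We use (2.2) for all $y\in\Re^m$ and $\epsilon\in[0,1]$. The maximand is strongly concave in $\sigma$ and has a locally Lipschitz gradient. Hence the maximizer $\sigma$ is locally Lipschitz in $(y,F,\epsilon)$. With $z:=(F+\epsilon d+\sigma y)_-$, the derivatives are

$$\nabla_yR_\epsilon=\sigma(F+z),\qquad\nabla_FR_\epsilon=\sigma y+z-F_-,\qquad\partial_\epsilon R_\epsilon=d^Tz.\tag{2.3}$$

The term $\sigma z$ reflects the dependence of the constraint $u+ty\le d$ on $y$. It is missing from formula (2.14) in the 2003 version of [17].

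We penalize the constraints of $X$ with the same parameter, and set

$$\Phi_\ell^\epsilon(w):=f(w)+\frac1\epsilon R_\epsilon(y,F_\ell(w))+\frac1{2\epsilon}\sum_jG_j(w)_+^2,\qquad\Phi^\epsilon:=\sum_\ell p_\ell\Phi^\epsilon_\ell .$$

By (2.3), both $\epsilon\Phi^\epsilon_\ell$ and $\epsilon\nabla\Phi^\epsilon_\ell$ are Lipschitz in $(w,\epsilon)$ on bounded sets.

**Algorithm NRA:**

**Step 1:** Choose $\gamma\in(0,1/24]$, an integer $k_0\ge1$ and $w^{k_0}\in\mathbb B$. Set $k:=k_0$.

**Step 2:** Set $\epsilon_k:=k^{-3\gamma}$, $\alpha_k:=k^{\gamma-3/4}$ and $T_k:=\epsilon_k^{1/3}$. Independently draw a scenario $\ell_k$ with probabilities $(p_\ell)$ and a standard Gaussian vector $\xi^k$.

**Step 3:** Set
$$w^{k+1}:=\Pi\big(w^k-\alpha_k\nabla\Phi^{\epsilon_k}_{\ell_k}(w^k)+\sqrt{2\alpha_kT_k}\,\xi^k\big),$$
and return to Step 2 with $k:=k+1$.

The singular part of $\Phi^\epsilon$ and the constraint violation are, respectively,

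$$P(w):=\sum_\ell p_\ell R_0(y,F_\ell(w))+\frac12\sum_jG_j(w)_+^2,\qquad\nu(w):=\sum_jG_j(w)_++\sum_\ell y_+^TF_\ell(w)_+.$$

**Lemma 2.2** *On $\mathbb B$ we have*

$$c\nu^2\le P\le C\nu^2,\qquad\operatorname{dist}(w,\mathcal F)^4\le CP(w),\qquad|\Phi^\epsilon-\theta-P/\epsilon|\le C(\nu+\epsilon).\tag{2.4}$$

*Proof:* For $\epsilon=0$, regard the whole right-hand side of (2.2) as a function of $\sigma$. It has value $0$ and slope $y^TF_+$ at $\sigma=0$, and its second derivative lies in $[-1-\|y\|^2,-1]$. Hence $\sigma\le(y^TF_+)_+\le\nu$, and $R_0$ is comparable to $(y^TF_+)_+^2$. Since the $-y[i]$ are among the $G_j$, the first estimate follows. The third follows from $R_\epsilon=R_0+\epsilon d^T(F+\sigma y)_-+O(\epsilon^2)$.

For the second, let $I=\{i\mid y[i]>\sqrt{\nu(w)}\}$. Consider the linear system consisting of the constraints of $X$, the inequalities $F_\ell[i]\le0$ for $i\in I$ and all $\ell$, and $y[i]\le0$ for $i\notin I$. Its solutions lie in $\mathcal F$, and $w$ violates it by $O(\sqrt\nu)$. There are finitely many such systems, so by compactness this one is solvable when $\nu$ is small. By Hoffman's bound [11], the distance to its solution set is at most a constant times the violation. When $\nu$ is not small, the estimate is trivial. ∎

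Fix a small $\delta_0\in(0,1/2]$. We call $\hat w\in\mathcal F$ an *anchor* of $w$ if $\|w-\hat w\|\le\delta_0$ and every $\phi\in\mathcal H$ satisfies

$$\phi(\hat w)=0\qquad\text{or}\qquad|\phi(w)-\phi(\hat w)|\le\delta_0|\phi(\hat w)|.$$

The next lemma takes the place of a constraint qualification.

**Lemma 2.3** *If $\delta_0$ is small enough, the following statements hold for $w\in\mathbb B$.*

(i) *If $|\nabla\phi^Te|\le\delta|\phi(w)|$ for all $\phi\in\mathcal H$, then $|\nabla P(w)^Te|\le C\delta P(w)$.*

(ii) *If $\hat w$ is an anchor of $w$, then $\nabla P(w)^T(w-\hat w)\ge P(w)$.*

(iii) *Every $w$ close enough to $\mathcal F$ has an anchor with $\|w-\hat w\|\le C\operatorname{dist}(w,\mathcal F)$.*

*Proof:* Fix $\ell$. Abbreviate $y_i=y[i]$ and $F_i=F_\ell(w)[i]$, and let $A_i=y_i\,\partial R_0/\partial y_i$ and $B_i=F_i\,\partial R_0/\partial F_i$. By (2.3),

$$A_i=\sigma y_i\big(F_i+(F_i+\sigma y_i)_-\big),\qquad B_i=F_i\big((F_i+\sigma y_i)_+-(F_i)_+\big).$$

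It follows that

$$|A_i-\sigma y_i(F_i)_+|\le\sigma^2y_i^2,\qquad|B_i-\sigma y_i(F_i)_+|\le\sigma^2y_i^2.\tag{2.5}$$

For the second inequality, note that the difference vanishes unless $|F_i|<\sigma|y_i|$. Thus $A_i$ and $B_i$ are $O(\nu^2)$. The terms $G_j(w)_+^2$ are also $O(\nu^2)$, and (i) follows.

For (ii), let $\hat y_i,\hat F_i$ be the corresponding values at $\hat w$. Up to $O(\delta_0\nu^2)$, the contribution of index $i$ to the derivative of $R_0$ along $w-\hat w$ is

$$A_i\mathbf 1\{\hat y_i=0\}+B_i\mathbf 1\{\hat F_i=0\}.$$

We claim that this is at least $B_i-C\delta_0\nu^2$. Note that $\hat y_i=0$ implies $|y_i|\le\delta_0$.

- If $\hat F_i>0$, then $\hat y_i=0$, and (2.5) gives the claim.
- If $\hat F_i\le0$, then $(F_i)_+\le C\delta_0$. Since $(y_i)_-\le\nu$, the first term is at least $-C\delta_0\nu^2$ by (2.5). The second term is at least $B_i$, because $\hat F_i<0$ implies $F_i<0$ and hence $B_i\le0$.

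The function $R_0$ is positively homogeneous of degree two in $F$, so $\sum_iB_i=2R_0$. Also $G_j(w)_+(G_j(w)-G_j(\hat w))\ge G_j(w)_+^2$. Summing, we get $\nabla P(w)^T(w-\hat w)\ge2P-C\delta_0\nu^2\ge P$.

For (iii), let $w'$ be a nearest feasible point, let $\rho=\|w-w'\|>0$, and let $\lambda$ be a Lipschitz constant for all members of $\mathcal H$. Fix a large $K$. For some $r=K^j\lambda\rho$ with $0\le j\le|\mathcal H|$, no value $|\phi(w)|$ lies in $(r,Kr]$. If $\rho$ is small, the functions with $|\phi(w)|\le r$ have a common zero $\hat w$ with $\|w-\hat w\|\le C_0r$, where $C_0$ depends only on $\mathcal H$. If $K$ is large enough, every other $\phi$ satisfies the inequality in the definition of an anchor, and has the same sign at $w$, $\hat w$ and $w'$. So each $\phi(\hat w)$ is zero or has the sign of $\phi(w')$. Hence $\hat w\in\mathcal F$. ∎

## 3 Convergence Analysis

We treat two cases together.

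(I) The objective is in general position. We put $\kappa:=0$.

(II) The function $f$ is convex or real analytic. We put $\kappa:=8D$.

In both cases we assume $\gamma\le1/(24+6\kappa)$.

By Lemma 2.1 we can choose $r_0>0$ so that the closed $2r_0$-neighborhoods of the valleys are disjoint and lie in $\mathbb B$, and so that $\theta>\theta(Z)$ at feasible points with $0<\operatorname{dist}(w,Z)\le2r_0$. For small $T>0$, put $\epsilon=T^3$ and $\eta=T\log^2T$. For a fixed level $b$, define

$$\mathcal W:=\bigcup_Z\{w\mid\operatorname{dist}(w,Z)\le r_0,\ \Phi^\epsilon(w)\le\theta(Z)+\eta\},\qquad\mathcal O:=\{w\in\operatorname{int}\mathbb B\mid\Phi^\epsilon(w)<b+1\}\setminus\mathcal W,$$

where the union is over all valleys. By (2.4),

$$w\in\mathbb B,\ \Phi^\epsilon(w)\le b+1\quad\Longrightarrow\quad\nu(w)+|\Phi^\epsilon(w)-\theta(w)-P(w)/\epsilon|\le CT^{3/2}.\tag{3.1}$$

Our first result says that, at temperature $T$, the open set $\mathcal O$ contains no trap.

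**Theorem 3.1** *In cases (I) and (II), for all small $T$ and all $\varphi\in C_c^\infty(\mathcal O)$,*

$$\int\varphi^2e^{-\Phi^\epsilon/T}dw\le CT^{1-\kappa}\int\|\nabla\varphi\|^2e^{-\Phi^\epsilon/T}dw.\tag{3.2}$$

*Proof:* By (3.1), we may replace the weight by $d\mu=e^{-U}dw$, where $U:=\theta/T+P/T^4$.

*Case (I).* We show that each $\bar w\in\mathcal F$ has a neighborhood, independent of $T$, such that (3.2) holds when $\varphi$ is also supported in that neighborhood. This is enough. Indeed, take finitely many smooth functions $\chi_j$, supported in such neighborhoods, with $\sum\chi_j^2=1$ near $\mathcal F$ and hence on $\mathcal O$. Applying the local inequalities to $\chi_j\varphi$ gives $\int\varphi^2d\mu\le CT\int(\|\nabla\varphi\|^2+\varphi^2)d\mu$, and the last term is absorbed for small $T$.

For a Lipschitz vector field $V$, integration by parts gives

$$\int\varphi^2(\nabla U^TV-\operatorname{div}V)\,d\mu=2\int\varphi\,\nabla\varphi^TV\,d\mu.\tag{3.3}$$

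We use the coordinates $(s,u)$ at $\bar w$. Inequalities involving $\nabla\theta$ are meant almost everywhere.

*Step 1: noncritical points.* Choose $e\in E$ along which $\theta$ has slope $1$ at $\bar w$. By Lemma 2.3(i), $|\nabla P^Te|\le KP$ near $\bar w$ for some $K$. Let $V=e+K(w-\bar w)$. Since $\bar w$ is an anchor of all nearby points, we have $\nabla P^TV\ge0$ and $\nabla\theta^TV\ge1/2$ in a small neighborhood. Thus $\nabla U^TV-\operatorname{div}V\ge1/(4T)$ for small $T$. By (3.3) and the Cauchy–Schwarz inequality, (3.2) holds with constant $CT^2$.

*Step 2: a vector field at a critical point.* Let $a\in\mathcal C$ be a unit vector. The linear forms in $\mathcal H$ that vanish at $a$ also vanish on $e_a$. The other linear forms have size at least $c\|u\|$ when $u/\|u\|$ is near $a$. For such $u$, Lemmas 2.1(ii) and 2.3(i) give

$$\nabla\theta_1(u)^Te_a=1,\qquad\|u\|\,|\nabla P^Te_a|\le CP.$$

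On the unit sphere of $E^\perp$, take finitely many smooth functions $\chi_a\ge0$, supported in these neighborhoods, whose sum is at most $1$ and equals $1$ near $\mathcal C$. Put

$$V_1:=\|u\|\sum_a\chi_a(u/\|u\|)\,e_a .$$

Then $|\nabla P^TV_1|\le K_1P$ for some constant $K_1$.

Next let $\delta>0$. For $w$ near $\bar w$, the point $\bar w+s$ is an anchor of $w$. So is $\bar w+s+\|u\|a$, provided that $u/\|u\|$ lies in a small enough cap around $a\in\mathcal C$. Take a second family $\chi'_a$ as above, supported in such caps of radius at most $\delta$, and put

$$V_2:=u-\|u\|\sum_a\chi'_a(u/\|u\|)\,a .$$

This is a convex combination of vectors pointing from anchors to $w$. Hence $\nabla P^TV_2\ge P$ by Lemma 2.3(ii). Both fields are positively homogeneous in $u$ and smooth for $u\neq0$, so they are Lipschitz. Define

$$V:=V_1+(K_1+2)V_2+Hs.$$

By Lemma 2.3(i), $|\nabla P^THs|\le C\|s\|P$. Therefore $\nabla P^TV\ge P$ near $\bar w$. By (2.1) and the nonsingularity of $H$, we also have $\nabla\theta^THs\ge c\|s\|^2-C\|s\|\|u\|$.

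Let $\Gamma$ be the cone on which both families sum to $1$. On $\Gamma$ we have $\nabla\theta_1^TV_1=\|u\|$ and $\|V_2\|\le\delta\|u\|$. Choosing first $\delta$ and then the neighborhood small, we obtain

$$\nabla\theta^TV\ge c(\|u\|+\|s\|^2),\qquad u\in\Gamma.$$

For $u\notin\Gamma$ we have $\nabla\theta^TV\ge c\|s\|^2-C\|u\|$. In this case $\operatorname{dist}(w,\mathcal F)\ge c\|u\|$, so $P\ge c\|u\|^4$ by (2.4). Young's inequality then bounds any fixed multiple of $\|u\|/T$ by $P/(2T^4)+C$. In both cases,

$$\nabla U^TV-\operatorname{div}V\ge c\Lambda-C,\qquad\text{where }\Lambda:=\frac{\|u\|+\|s\|^2}T+\frac P{T^4}.$$

Since $\|V\|^2\le CT\Lambda$, (3.3) and Young's inequality yield $\int\Lambda\varphi^2d\mu\le C_1\int(\varphi^2+T\|\nabla\varphi\|^2)d\mu$. Let $\mathcal K$ be the part of the neighborhood where $\Lambda\le2C_1$. It follows that

$$\int\varphi^2d\mu\le2\int_{\mathcal K}\varphi^2d\mu+T\int\|\nabla\varphi\|^2d\mu.\tag{3.4}$$

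On $\mathcal K$ we have

$$\|u\|\le CT,\qquad\|s\|\le C\sqrt T,\qquad\nu\le CT^2,\qquad|U-\theta(\bar w)/T|\le C.\tag{3.5}$$

If $\bar w$ is a local minimizer, then $\mathcal K\subset\mathcal W$ for small $T$. So $\varphi$ vanishes on $\mathcal K$, and (3.4) is the desired inequality.

*Step 3: critical points that are not local minimizers.* Near $\bar w$, the violation $\nu$ is comparable to $\nu_1(u)+\nu_2(u)$. Here $\nu_1$ is a sum of positive parts of linear forms, $\nu_2$ is a sum of products of two such positive parts, and both vanish on $\mathcal C$.

For a large constant $K$ and $t\in[0,1]$, we define an affine map $\Psi_t$ using Lemma 2.1(ii). If $e^THe<0$ for some $e\in E$, let

$$\Psi_t(s,u):=(s+tK\sqrt T\,e,\ u).$$

Otherwise choose $a\in\mathcal C$ with $\theta_1(a)<0$, and let

$$\Psi_t(s,u):=\big(s,\ (1-t+t/K)u+tKTa\big).$$

In both cases $\det\nabla\Psi_t\ge K^{-D}$.

Let $w\in\mathcal K$, and let $T$ be small depending on $K$. Sublinearity shows that $\nu_1$ does not increase under $\Psi_t$. Along the way $\nu_2\le CK^2T^2$. At $t=1$ we have $\nu_2\le CT^2$ with $C$ independent of $K$. This is clear for the first map. For the second, $\nu_2$ vanishes at $KTa$ and has Lipschitz constant $CKT$ nearby, while $\|u/K\|\le CT/K$. Together with (2.1) and (3.5), these bounds give

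$$U(\Psi_tw)\le U(w)+C_K,\qquad U(\Psi_1w)\le U(w)+C-cK,$$

where only $C_K$ depends on $K$. The path $t\mapsto\Psi_tw$ has speed at most $C_K\sqrt T$, so

$$\varphi(w)^2\le2\varphi(\Psi_1w)^2+C_KT\int_0^1\|\nabla\varphi(\Psi_tw)\|^2dt.$$

Integrating over $\mathcal K$ and changing variables, we obtain

$$\int_{\mathcal K}\varphi^2d\mu\le2K^De^{C-cK}\int\varphi^2d\mu+C_KT\int\|\nabla\varphi\|^2d\mu.$$

Fix $K$ so that the first coefficient is at most $1/4$. Then (3.4) gives (3.2).

*Case (II).* Let $w\in\mathcal O$ and let $\hat w$ be the anchor from Lemma 2.3(iii). It is also an anchor of $w_t=\hat w+t(w-\hat w)$ for $t\in[0,1]$. By Lemma 2.3(ii), $P(w_t)/t$ is nondecreasing, so $P(w_t)\le tP(w)$. With (2.4), this gives

$$U(w_t)-U(w)\le(1-t)\Big(C\frac{P(w)^{1/4}}T-\frac{P(w)}{T^4}\Big)\le C.$$

By Lemma 2.1(iii), $w$ is therefore joined to a valley by a connected set on which $U\le U(w)+C$.

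Tile the space by cubes of side $\rho=T^4$. At most $C\rho^{-D}$ of them meet $\mathbb B$, and $U$ oscillates by at most $C$ on the threefold enlargement $3J$ of each such cube $J$. The cube $J_0$ containing $w$ is joined to a cube meeting a valley by a chain of distinct touching cubes $J_i$, on which $U\le U(w)+C$. The last cube lies in $\mathcal W$, so $\varphi$ vanishes there.

By the Poincaré inequality on $3J_i$, the squared difference between the means of $\varphi$ over $J_i$ and $J_{i+1}$ is at most $C\rho^{2-D}\int_{3J_i}\|\nabla\varphi\|^2dw$. We sum along the chain, using the Cauchy–Schwarz inequality and the bounded overlap of the cubes $3J_i$. This gives

$$\int_{J_0}\varphi^2d\mu\le C\rho^{2-D}\int\|\nabla\varphi\|^2d\mu.$$

Summing over $J_0$ proves (3.2) with constant $CT^{8-8D}\le CT^{1-\kappa}$. ∎

We now transfer this estimate to the algorithm. Put $\tau_j:=\alpha_jT_j=j^{-3/4}$ and $\eta_j:=T_j\log^2T_j$. Given $k$, write $T=T_k$ and $t_j:=\tau_k+\dots+\tau_{j-1}$, and let $k'$ be the first index with $t_{k'}\ge T^{-1-\kappa}$. The bound on $\gamma$ gives

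$$\tau_k\le T^{18+9\kappa/2},\qquad(k'-k)/k\le CT^{5+\kappa/2}.\tag{3.6}$$

Consequently, for $k\le j\le k'$ and on bounded sets,

$$|\Phi^{\epsilon_j}-\Phi^{\epsilon_k}|\le CT^2,\qquad\|\Phi^{\epsilon_j}/T_j-\Phi^{\epsilon_k}/T_k\|_{C^1}\le CT^{1+\kappa/2}.\tag{3.7}$$

**Lemma 3.1** *Let $k$ be large and suppose that $w^k=w\in\mathbb B$ with $\Phi^{\epsilon_k}(w)\le b$. With conditional probability at least $1-e^{-c\log^2k}$, both of the following hold.*

(i) *The points $w^k,\dots,w^{k'}$ lie in $\mathbb B$, consecutive ones are at most $T_k$ apart, and all satisfy $\Phi^{\epsilon_k}(w^j)\le\Phi^{\epsilon_k}(w)+\eta_k$.*

(ii) *For some $j\in(k,k']$ and some valley $Z$, we have $\operatorname{dist}(w^j,Z)\le r_0+T_k$ and $\Phi^{\epsilon_k}(w^j)\le\theta(Z)+2\eta_k$.*

*Proof:* Multiply all the functions $\Phi^{\epsilon_j}_\ell$ by a fixed smooth cutoff equal to $1$ near $\mathbb B$, and drop the projection. When (i) holds for the modified chain, it coincides with the original one. Put $U_j:=\Phi^{\epsilon_j}/T_j$. The gradients of $U_j$ and of $\Phi_\ell^{\epsilon_j}/T_j$ are globally bounded and Lipschitz, with constants $CT^{-4}$. Call a probability *negligible* if it is at most $e^{-c\log^2k}$ for some $c>0$.

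*Step 1: the diffusion.* Consider

$$dW_t=-\nabla U_k(W_t)\,dt+\sqrt2\,dB_t,\qquad W_0=w,$$

and let $d\mu=e^{-U_k}dw$. We use two standard facts [8]. The semigroup of $W$ is a contraction on $L^2(\mu)$. The semigroup killed on leaving $\mathcal O$ is associated with the closure of the form $\int\|\nabla\varphi\|^2d\mu$ on $C_c^\infty(\mathcal O)$. By Theorem 3.1, the killed semigroup therefore has norm at most $\exp(-cT^{\kappa-1}t)$ at time $t$.

Let $t_*=T^{10}$. Except with probability $Ce^{-c/T^2}$, the path stays within $T^4$ of $w$ up to time $t_*$. On that ball $U_k$ varies by at most $C$. By Girsanov's theorem, the law of $W$ on $[0,t_*]$ has a density with bounded second moment relative to that of $w+\sqrt2B$. The Cauchy–Schwarz inequality thus gives, for measurable $0\le\psi\le1$,

$$\mathbb E\,\psi(W_{t_*})\le Ce^{-c/T^2}+CT^{-5D/2}e^{U_k(w)/2}\|\psi\|_{L^2(\mu)}.\tag{3.8}$$

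Let $\mathcal D:=\{v\in\mathbb B\mid\Phi^{\epsilon_k}(v)>\Phi^{\epsilon_k}(w)+\eta_k\}$. Call a path *good* if:

(a) on each interval $[t_j,t_{j+1}]$, $k\le j<k'$, it stays at distance less than $\varrho:=\sqrt{\tau_k}/T$ from $W_{t_j}$;

(b) $W_{t_j}\notin\mathcal D$ for $k\le j\le k'$;

(c) it does not remain in $\mathcal O$ throughout $[t_*,t_{k'}]$.

Property (a) fails with probability at most $Cke^{-c/T^2}$. For (b), times $t_j\le t_*$ are covered by the displacement bound above. For each later time, apply (3.8) to the probability $\psi$ of being in $\mathcal D$ after time $t_j-t_*$. Then

$$\|\psi\|_{L^2(\mu)}^2\le\mu(\mathcal D)\le Ce^{-U_k(w)-\log^2T}.$$

For (c), apply (3.8) to the probability $\psi$ of surviving in $\mathcal O$ for time $t_{k'}-t_*$. Then $\|\psi\|_{L^2(\mu)}\le e^{-c/T^2}\mu(\mathcal O)^{1/2}$, while $e^{U_k(w)}\mu(\mathcal O)\le e^{C/T}$. So all three failure probabilities are negligible.

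Along a good path, $\Phi^{\epsilon_k}$ changes by at most $CT^{-3}\varrho\le CT^5$ within a step. By induction and (3.1), the path stays near $\mathcal F$, inside $\operatorname{int}\mathbb B$ and below the level $b+1$. By (c), it meets $\mathcal W$ at a positive time. Hence its grid values satisfy (i) and (ii).

*Step 2: exact gradients.* Let $Y$ start at $w$ and solve $dY_t=-\nabla U_j(Y_{t_j})dt+\sqrt2\,dB_t$ on $[t_j,t_{j+1}]$. Let $Y'$ follow $Y$ until (a) first fails, and use the drift $-\nabla U_k(Y'_t)$ afterwards. By (3.6) and (3.7), the drift of $Y'$ always differs from $-\nabla U_k(Y'_t)$ by at most

$$CT^{1+\kappa/2}+CT^{-4}\varrho\le CT^{1+\kappa/2}.$$

By Girsanov's theorem, the density of the law of $Y'$ relative to that of $W$ has second moment at most $\exp(CT^{2+\kappa}t_{k'})\le2$. By the Cauchy–Schwarz inequality, $Y'$ is good except with negligible probability. When it is good, $Y=Y'$.

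*Step 3: sampled gradients.* Given the current point, one step of the chain $(Y_{t_j})$ has a Gaussian law $\mathcal N(v,2\tau_jI)$. One step of the algorithm has the law $\sum_\ell p_\ell\,\mathcal N(v+\zeta_\ell,2\tau_jI)$, where $\sum p_\ell\zeta_\ell=0$ and $\|\zeta_\ell\|\le C\tau_jT^{-4}$. The second moment of the density of the latter law relative to the former is

$$\sum_{\ell,\ell'}p_\ell p_{\ell'}\exp\Big(\frac{\zeta_\ell^T\zeta_{\ell'}}{2\tau_j}\Big)\le1+C\tau_j^2T^{-16},$$

because the linear term vanishes. By (3.6), the product of these bounds over $k\le j<k'$ is at most $e^{CT}$. A last application of the Cauchy–Schwarz inequality completes the proof. ∎

We can now prove the main result. Let $\mathcal S$ be the event that, for some valley $Z$,

$$\operatorname{dist}(w^k,Z)\to0\qquad\text{and}\qquad\operatorname{dist}(w^k,\mathcal F)+|\theta(w^k)-\theta(Z)|=O(k^{-\gamma}\log^2k).$$

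On $\mathcal S$, every accumulation point is feasible and is a local minimizer.

**Theorem 3.2** *Let $f$ be $C^2$, let $g,h$ be affine, let $X$ be bounded and let (1.1) be feasible. Suppose that either*

(I) *the objective is in general position and $\gamma\le1/24$, or*

(II) *$f$ is convex or real analytic and $\gamma\le1/(24+48(n+m))$.*

*Then the sequence generated by Algorithm NRA has the following properties.*

(a) *For every $b$, $\mathbb P(\mathcal S)\to1$ as $k_0\to\infty$, uniformly over starting points with $\Phi^{\epsilon_{k_0}}(w^{k_0})\le b$. In particular, this holds uniformly over feasible starting points.*

(b) *For every $k_0$ and every starting point, $\mathcal S$ holds almost surely on the event $\{\liminf_k\Phi^{\epsilon_k}(w^k)<\infty\}$.*

*In case (I), on $\mathcal S$, the sequence converges to a strict local minimizer $w^*$, and $\|w^k-w^*\|=O(k^{-\gamma/2}\log k)$.*

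*Proof:* We may take $b$ to be an integer with $b\ge1+\max_{\mathcal F}\theta$. Call an index $k$ *bad* if $\Phi^{\epsilon_k}(w^k)\le b$ but the conclusion of Lemma 3.1 fails. The probabilities of these events are summable, uniformly in the starting point. So almost surely there are finitely many bad indices, and the probability that there is any tends to zero as $k_0\to\infty$. Both (a) and (b) thus follow from the following claim: if $k_1$ is large, $\Phi^{\epsilon_{k_1}}(w^{k_1})\le b$, and no $k\ge k_1$ is bad, then $\mathcal S$ holds.

By (3.1) and compactness, there is $c_0>0$ such that, for small $\epsilon$ and every valley $Z$,

$$\Phi^\epsilon(w)\ge\theta(Z)+c_0\qquad\text{whenever }r_0\le\operatorname{dist}(w,Z)\le2r_0.\tag{3.9}$$

Call $k$ a *visit* to $Z$ if $\operatorname{dist}(w^k,Z)<r_0$ and $\Phi^{\epsilon_k}(w^k)\le\theta(Z)+3\eta_k$. By Lemma 3.1(ii), (3.7) and (3.9), some valley $Z$ is visited after $k_1$.

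Let $k\ge k_1$ be a visit to $Z$. By Lemma 3.1(i) and (3.9), the iterates cannot cross the shell in (3.9) up to index $k'$. Hence

$$\operatorname{dist}(w^j,Z)<r_0,\qquad\Phi^{\epsilon_j}(w^j)\le\theta(Z)+5\eta_j\tag{3.10}$$

for $k\le j\le k'$. Lemma 3.1(ii) provides another visit in $(k,k']$, necessarily to the same valley. By induction, (3.10) holds for all large $j$.

Let $\delta_j=\operatorname{dist}(w^j,\mathcal F)$, which tends to zero by (3.1). A nearest feasible point lies within $2r_0$ of $Z$, so $\theta(w^j)\ge\theta(Z)-C\delta_j$. From (2.4), (3.1) and (3.10),

$$c\,\delta_j^4/T_j^3-C\delta_j\ \le\ \theta(w^j)-\theta(Z)+P(w^j)/\epsilon_j\ \le\ 6\eta_j.$$

Therefore $\delta_j=O(\eta_j)$ and $|\theta(w^j)-\theta(Z)|=O(\eta_j)$. Every accumulation point is then feasible, lies within $r_0$ of $Z$ and has value $\theta(Z)$, so it belongs to $Z$. This proves the claim. The last assertion follows by applying the quadratic growth in Lemma 2.1(ii) to a feasible point nearest to $w^k$. ∎

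## 4 Necessity of the Cube Root

We now keep $\epsilon_k$ and $\alpha_k$, but change the temperature.

**Theorem 4.1** *Let $\gamma\in(0,1/24]$, and run Algorithm NRA with $T_k=\epsilon_k^\beta$, where $\beta>0$ and $\beta\ne1/3$. There is an instance of (1.1) with linear $f$ and objective in general position, and there are starting points with $\Phi^{\epsilon_{k_0}}(w^{k_0})\le0$, for which the probability of convergence to a local minimizer tends to $0$ as $k_0\to\infty$.*

*Proof:* Put $\rho_k:=\epsilon_k^{1/3}$, so that $\alpha_k\le\rho_k^{17}$. Both instances have $m=1$. For $y\ge0$, (2.2) then shows that $Q^\epsilon_\ell$ is $y^2(F_\ell)_+^2/(2\epsilon)$ plus a function of $F_\ell$ that vanishes for $F_\ell\ge0$ and has slope in $[-d,0]$.

*The case $\beta>1/3$.* Take $n=1$ and two equally likely scenarios, with

$$F_{1,2}=y\pm x,\qquad X=[-1,1]\times[0,1],\qquad f=-y-\delta x,\qquad d=\delta>0.$$

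Then $\mathcal F=[-1,1]\times\{0\}$, and $\theta$ has slopes $-3\delta/2$ and $-\delta/2$ along it. So the objective is in general position, and $(1,0)$ is the only local minimizer.

In the cone $|x|<y$ near the origin, $\Phi^{\epsilon_k}(\rho_kv)=\rho_k\psi(v)$, where

$$\psi(x,y)=-y-\delta x+\tfrac12y^2(x^2+y^2).$$

For $\delta=0$, the point $(0,2^{-1/3})$ is critical for $\psi$ and has a positive definite Hessian. Fix $\delta>0$ so small that $\psi$ has such a critical point $\bar v$ in the open cone. The points $\rho_k\bar v$ are strict local minimizers of the regularized problems. They tend to the origin, where $(1,0)$ is a feasible descent direction.

Start at $\rho_{k_0}\bar v$, and put $v^k=w^k/\rho_k$ and $\lambda_k=\alpha_k/\rho_k=k^{2\gamma-3/4}$. Choose a ball of radius $2r$ about $\bar v$, inside the cone, on which $\psi$ is strongly convex. Until it leaves this ball, the unprojected iteration reads

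$$v^{k+1}=v^k-\lambda_k\nabla\psi(v^k)+e^k+O(1/k).$$

Here $1/k=o(\lambda_k)$. The $e^k$ are martingale differences, conditionally sub-Gaussian with variance parameter $C\lambda_k(\lambda_k+\epsilon_k^{\beta-1/3})\le C\lambda_kk^{-c}$.

Split the indices into blocks with $1\le\sum\lambda_k\le2$, and fix $\delta'>0$. By Azuma's maximal inequality and a union bound, with probability tending to one all partial sums of the $e^k$ within all blocks have norm at most $\delta'$. Gronwall's inequality then keeps $v^k$, during each block, within $C\delta'+o(1)$ of the gradient flow of $\psi$. In unit time this flow contracts the ball of radius $r$ about $\bar v$ by a fixed factor. So for small $\delta'$ the points $v^k$ never leave the ball of radius $2r$, the projection is never active, and $w^k\to0$.

*The case $\beta<1/3$.* Choose an even integer $K$ with $K\gamma(1-3\beta)>1$, and let $n=4K+8$. Take $2n$ equally likely scenarios $F_\ell=\pm x[i]$, with

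$$X=[-n,n]^n\times[0,1],\qquad f=-y,\qquad d=1.$$

Then $\mathcal F=X\cap(\{y=0\}\cup\{x=0\})$ and $\theta=-y+\|x\|_1/(2n)$. The objective is in general position, and $(0,1)$ is the only local minimizer. Start at the origin.

Let $\zeta(w):=y^2-\|x\|^2/2$. At index $k$, which we suppress, consider the strip

$$y>0,\qquad\rho T\le\zeta\le T^2.$$

The term $y^2\|x\|^2/(4n\epsilon)$ of $\Phi^\epsilon$ contributes $-y^2\|x\|^2/(2n\epsilon)$ to $-\nabla\zeta^T\nabla\Phi^\epsilon$. The penalty for the bounds on $x$ contributes at most $\|x\|^2/\epsilon$, and only when $y^2\ge n^2/2\ge4n$. The penalty for $y\le1$ contributes a nonpositive amount. Using $y\le T+\|x\|$ and $y^2\ge\zeta$, we get

$$-\nabla\zeta^T\nabla\Phi^\epsilon\le2y+\|x\|-\frac{y^2\|x\|^2}{4n\epsilon}\le5T+\frac{\|x\|^2}T-\frac{\zeta\|x\|^2}{4n\epsilon}.$$

Also $\Delta\zeta=2-n$ and $\|\nabla\zeta\|^2=4\zeta+3\|x\|^2$. Hence, for large $k$,

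$$T\Delta\zeta^K-(\nabla\zeta^K)^T\nabla\Phi^\epsilon\le K\zeta^{K-1}\Big[-T+\|x\|^2\Big(\frac1T+\frac{3KT}\zeta-\frac\zeta{4n\epsilon}\Big)\Big]\le-KT\zeta^{K-1}.$$

The last step uses $\zeta\ge\rho T$ and $T/\rho\to\infty$.

The projection does not increase $\zeta^K$. Expanding this polynomial, we obtain in the strip

$$\mathbb E[\zeta(w^{k+1})^K\mid w^k]\le\zeta^K-\alpha KT\zeta^{K-1}+O\big(\zeta^{K-2}\alpha^2\epsilon^{-2}+\zeta^{K-3}\alpha^{3/2}\big)\le(1-\alpha)\zeta^K,$$

because $\alpha\le\rho^{17}$ and $\zeta\ge\rho^2$. Since $1/k=o(\alpha_k)$, the process $(\zeta(w^k)/T_k^2)^K$ is a nonnegative supermartingale until the iterates leave the strip.

With probability tending to one, the step at every index $k$ is shorter than $\rho_k^3$. In that event, convergence to $(0,1)$ requires the iterates to enter the strip at some index $i$ with $\zeta\le2\rho_iT_i$, and then to leave it with $\zeta>T^2$. By the maximal inequality, the probability of this is at most

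$$\sum_{i\ge k_0}(2\rho_i/T_i)^K=2^K\sum_{i\ge k_0}i^{-K\gamma(1-3\beta)},$$

which tends to zero as $k_0\to\infty$. ∎

## 5 Conclusions

For here-and-now problems with finitely many scenarios and bounded polyhedral upper-level constraints, noise removes the hypothesis of bounded dual variables from the regularization method of [17] and yields local minimizers. This holds for generic objectives under a schedule independent of the dimension, and for all convex or analytic objectives under a slower polynomial schedule. The remaining hypothesis, that the regularized values do not tend to infinity, holds with probability close to one from a feasible start with small initial parameters. For the given step sizes, the cube root is the only power law for the temperature that works in every dimension. Our proofs use the polyhedral structure throughout, and the cases of nonlinear upper-level constraints and continuous distributions are not covered.
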